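# Shrinkage filters for agnostic learning of matrix product states with a near-linear number of copies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms that compete with the best matrix product state (MPS) approximation of an arbitrary mixed state on $n$ sites, using a number of copies that is near-linear in $n$. For local dimension $q$ and bond dimension $r$, error $(1+\alpha)\,\mathrm{opt}+\varepsilon$ is reached with $\widetilde O(nqr^2/(\alpha\varepsilon))$ copies and output bond dimension $O(r/\alpha)$. For qubits and constant $\alpha$, this copy count is optimal up to logarithms. Error $\mathrm{opt}+\varepsilon$ takes $\widetilde O(nqr^2/\varepsilon^2)$ copies, a rate previously obtained by exponential-time search. A second algorithm remains near-linear in $n$ while measuring one copy at a time. Both algorithms truncate by shrinkage and learn from the copies that the shrinkage discards.

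## 1 Introduction

Let $\rho$ be an unknown density matrix on $(\mathbb C^q)^{\otimes n}$. Given copies of $\rho$, we seek a unit vector $\psi$ whose error $\mathrm{err}(\psi)=1-\langle\psi|\rho|\psi\rangle$ is close to

$$\mathrm{opt}_r=\min_{\phi\in \mathrm{MPS}_r}\mathrm{err}(\phi).\tag{1}$$

Here $\mathrm{MPS}_r$ is the set of unit vectors with Schmidt rank at most $r$ across every cut $\{1,\dots,k\}\mid\{k+1,\dots,n\}$. Nothing is assumed about $\rho$, so this is agnostic tomography in the sense of [1]. The class has $O(nqr^2)$ parameters. Classical shadows [2], combined with a search over a net, reach $\mathrm{opt}_r+\varepsilon$ with $\widetilde O(nqr^2/\varepsilon^2)$ copies, but the search takes exponential time. We ask whether a polynomial-time learner can do as well.

Known efficient learners are far from this rate. When $\rho$ is exactly an MPS, the sweep of [3, 4] has a copy bound of order $n^5$. Lin, Chia and Hung [5] lowered it to order $n^3$ using a binary tree, while the known lower bound is linear. Bakshi et al. [6] made the sweep agnostic, with polynomially many copies and output bond dimension $qn^2\,\mathrm{poly}(r,1/\varepsilon)$. Further agnostic versions appear in [5, 7]. Cedillo Vayson de Pradenne and Cotler [8] obtained proper learners, using a compression whose error is independent of $n$. The only efficient agnostic learner with linearly many copies that we know of is [6, Theorem 1.3], which requires $r=1$ and $\mathrm{opt}_1<1/6-\varepsilon$.

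The standard sweep is expensive for two reasons. Errors add over the cuts, so each cut needs accuracy $\varepsilon/n$. Tomography at a cut also destroys its copies, so every cut needs new ones.

In this work, one set of copies serves all cuts. We replace projection by a shrinkage whose discarded part has small operator norm, so that a low-rank comparator loses little. The discarded part is also a whitened version of the marginal being truncated. Measuring it to constant relative accuracy is therefore enough to choose the next shrinkage. This yields the rate of exhaustive search in polynomial time.

## 2 Setup and Background

We describe the access model, the truncation operators, and two known results on tomography. Throughout, $q\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes absolute constants. For output bond dimension $s$, accuracy $\varepsilon\in(0,1]$ and failure probability $\beta\in(0,1)$, put

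$$L=\lceil C_0\log(nqs/(\varepsilon\beta))\rceil,$$

where $C_0$ is a sufficiently large constant. The notation $\widetilde O$ hides powers of $L$.

### 2.1 Access model

The learner is a quantum algorithm with classical output. Classical linear algebra is counted in exact arithmetic. Every quantum operation below can be implemented in polynomial time to any inverse-polynomial error, and these errors are absorbed in $\beta$.

For $\sigma\succeq0$, a *batch of $\sigma$ at rate $N$* consists of $\mathrm{Poisson}(N\operatorname{tr}\sigma)$ copies of $\sigma/\operatorname{tr}\sigma$. We use two standard properties of the Poisson law.

- If each copy is measured with Kraus operators $\{A_i\}$, the outcome classes are independent batches of $A_i\sigma A_i^\dagger$.
- Shuffling together independent batches of $\sigma$ and $\sigma'$ at the same rate gives a batch of $\sigma+\sigma'$.

A batch of $\rho$ has at most $2N$ copies, except with probability $e^{-N/3}$.

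### 2.2 Shrinkage filters

A *register* holds a compressed interval of sites. A *filter* is a linear map $W$ on one register with $\|W\|\le1$, possibly into a smaller space. Let $B=(I-W^\dagger W)^{1/2}$. To apply the filter, we measure with Kraus operators $W$ (survive) and $B$ (reject).

States are left unnormalized. If the current state is $\sigma$ and its marginal on the register is $G$, the survivors have state $W\sigma W^\dagger$. The rejected registers have state

$$K=BGB.$$

We call $\|K\|$ the *cost* of the filter. The trace lost is $\operatorname{tr}K$. The marginal on any other register splits into a surviving and a rejected part, so it can only decrease in the order $\preceq$.

Let $H\succeq0$ act on $\mathbb C^d$, with eigenvalues $h_1\ge h_2\ge\cdots$ and eigenvectors $u_i$. For $d>s$ define

$$\mathrm{Shrink}_s(H)=\sum_{i\le s}\sqrt{1-\theta/h_i}\;|i\rangle\langle u_i|,\qquad \theta=h_{s+1},\tag{2}$$

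with $0/0=0$. For $d\le s$ it is the identity, and $\theta=0$.

With $H=G$, this is the Frequent Directions rule [9], which sends a retained singular value $x$ to $\sqrt{x^2-\theta}$. We use the accounting of [9], in which each threshold is charged to lost trace. The reciprocal thresholding of Liu and Barber [10] is the average of this rule and hard thresholding, and it gains over hard thresholding for a similar reason.

### 2.3 Tomography of a register

**Fact 1 ([11]).** Measure each of $M\ge C(d+L)$ copies of a state $\omega$ on $\mathbb C^d$ in an independent Haar-random basis, obtaining vectors $y_i$. Then $Y=\frac1M\sum_i\big((d+1)|y_i\rangle\langle y_i|-I\big)$ satisfies $\|Y-\omega\|\le C\sqrt{(d+L)/M}$ with probability at least $1-e^{-L}$.

**Fact 2 (Random purification [12, 13]).** There is a channel that, for every state $\omega$ on $\mathbb C^d$, maps $\omega^{\otimes M}$ to $\mathbb E_a|a\rangle\langle a|^{\otimes M}$. Here $a\in\mathbb C^d\otimes\mathbb C^d$ is a uniformly random purification of $\omega$. The channel can be implemented to diamond-norm error $\xi$ in time $\mathrm{poly}(M,d,1/\xi)$.

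## 3 Main Results

Algorithm 1 keeps an upper bound $U\succeq G$ on the current marginal. It tightens this bound with weak filters, which we call *probes*, and then applies (2). Adaptive refinement of a state estimate appears in [14, 15], and reuse of weakly measured copies in [16]. In our analysis, a measurement is charged the operator norm of its rejected marginal, which can be much smaller than its rejection probability. The estimators in steps 5 and 8 are given in Lemma 2 of the Appendix.

> **Algorithm 1: Probe and shrink**
>
> 1. **Input:** a batch of $\rho$ at rate $N$, bond dimension $s$, level $\tau$. Start with a register of dimension one.
> 2. **For** $k=1,\dots,n$: merge site $k$ into the register, set $U=I$, and perform steps 3–7.
> 3. &emsp;**Repeat** steps 4–6 a total of $L$ times.
> 4. &emsp;&emsp;Apply the probe $W=(U(U+\tau I)^{-1})^{1/2}$ to every surviving copy.
> 5. &emsp;&emsp;From the registers just rejected, compute $\widehat K$ with $\|\widehat K-K\|\le\tau/24$.
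> 6. &emsp;&emsp;Update $U\leftarrow U^{1/2}(\widehat K/\tau+I/24)\,U^{1/2}$. Abort if $U\not\succeq0$.
> 7. &emsp;Apply $\mathrm{Shrink}_s(U+\tau I)$ to every surviving copy.
> 8. From the survivors, estimate a top eigenvector $v$ of their state.
> 9. **Output:** $\widehat\psi=V^\dagger v/\|V^\dagger v\|$, where $V$ is the product of all filters. If $V^\dagger v=0$, output any product state.

**Theorem 1.** *Let $0<\varepsilon\le\alpha\le1$. Set*

$$s=\lceil 8r/\alpha\rceil,\qquad \tau=\frac{\varepsilon}{4nr(L+2)},\qquad N=\frac{C_1qsL^2}{\tau},$$

*where $C_1$ is a sufficiently large constant. For every $\rho$, with probability at least $1-\beta$, Algorithm 1 uses $O\!\big(nqr^2L^3/(\alpha\varepsilon)\big)$ copies, runs in time $\mathrm{poly}(n,q,r,1/\varepsilon,L)$, and returns $\widehat\psi\in\mathrm{MPS}_s$ with*

$$\mathrm{err}(\widehat\psi)\le(1+\alpha)\,\mathrm{opt}_r+\varepsilon.$$

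The theorem needs no lower bound on the Schmidt coefficients and no upper bound on $\mathrm{opt}_r$. Since $\mathrm{opt}_r\le1$, setting both accuracy parameters to $\varepsilon/2$ answers the question of Section 1.

**Corollary 1 (Agnostic learning).** *Error $\mathrm{opt}_r+\varepsilon$ is attainable in polynomial time with $\widetilde O(nqr^2/\varepsilon^2)$ copies and output bond dimension $\lceil16r/\varepsilon\rceil$.*

For comparison, the standard symmetric-subspace argument [17] gives the following lower bound, which also applies to inefficient learners.

**Proposition 1.** *Let $r=q^j$, $m=\lfloor n/(2j+1)\rfloor\ge1$ and $\varepsilon\le1/2$. Suppose that, for every pure input in $\mathrm{MPS}_r$, a learner uses $N$ copies and returns a unit vector of error at most $\varepsilon$ with probability at least $2/3$. Then*

$$N\ge\frac{m(qr^2-1)/4-2}{\varepsilon}.$$

Thus, for constant $\alpha$ and $m$ above an absolute constant, Theorem 1 is optimal up to logarithms in all of $n,q,r,\varepsilon$ when $r$ is a power of $q$. For qubits, rounding $r$ down extends this to every $r$.

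Algorithm 1 stores its surviving copies. The next result needs no quantum memory between copies, at the price of a larger dependence on the parameters other than $n$.

**Theorem 2.** *For every $s$ and $\varepsilon$, there is a polynomial-time algorithm that measures each copy completely before receiving the next, has $O(L^4)$ rounds of adaptivity, and uses*

$$\widetilde O\big(n\,(q^2s^2/\varepsilon^2+s^{10}/\varepsilon^{10})\big)$$

*copies. With probability at least $1-\beta$, it returns a polynomial-size tree tensor network for an operator $\widehat\rho\succeq0$ with $\operatorname{tr}\widehat\rho\le1$ and*

$$\sup_{\phi\in\mathrm{MPS}_s}|\langle\phi|\rho-\widehat\rho|\phi\rangle|\le\varepsilon.$$

**Corollary 2 (Single-copy and proper learning).** *Let $s\ge r$. The following hold with $n\cdot\mathrm{poly}(q,s,1/\varepsilon,L)$ copies of $\rho$, measured one at a time.*

**(i)** *One can find, in polynomial time, $\widehat\psi\in\mathrm{MPS}_s$ with*

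$$\mathrm{err}(\widehat\psi)\le\frac{s+1}{s+1-r}\,\mathrm{opt}_r+\varepsilon.$$

**(ii)** *Any proper learner that achieves $\mathrm{opt}_r+\varepsilon$ on all inputs can be converted, with polynomial time overhead, into one that achieves $\mathrm{opt}_r+3\varepsilon$ from these copies alone.*

Part (ii) applies to the proper learners of [6, 8]. For product states, it replaces the $n^{\mathrm{poly}(1/\varepsilon)}$ copies of [6, Theorem 1.1] by $\widetilde O(n)\,\mathrm{poly}(1/\varepsilon)$. Table 1 compares the guarantees.

**Table 1.** Dependence on $n$ for error $\mathrm{opt}_r+\varepsilon$, with $q,r,\varepsilon$ fixed.

| Method | Input | Copies | Time |
|---|---|---|---|
| Shadows [2] and search | arbitrary | $\widetilde O(n)$ | exponential |
| Sweep [3, 4] | exact MPS | $\widetilde O(n^5)$ | polynomial |
| Tree [5] | exact MPS | $\widetilde O(n^3)$ | polynomial |
| Agnostic learners [5–8] | arbitrary | $\mathrm{poly}(n)$ | polynomial |
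| Corollaries 1 and 2 | arbitrary | $\widetilde O(n)$ | polynomial |

## 4 Conclusion

Matrix product states can be learned agnostically in polynomial time from near-linearly many copies, with or without quantum memory between copies. For a constant approximation factor, Theorem 1 matches Proposition 1 up to logarithms. Two gaps remain. Corollary 1 exceeds the lower bound by a factor $\widetilde O(1/\varepsilon)$, and we have not optimized the powers of $s/\varepsilon$ in Theorem 2.

## 5 Appendix

### 5.1 Proof of Theorem 1

We first bound what a comparator loses to a sequence of filters.

**Lemma 1.** *Let $\rho\succeq0$ have trace at most one. Apply filters $W_1,\dots,W_m$ in order, and let $\Gamma$ be the sum of their costs. Put $V_0=I$, $V_j=W_j\cdots W_1$, $V=V_m$ and $\sigma=V\rho V^\dagger$. Let $\phi$ be a unit vector such that each $V_{j-1}\phi$ has Schmidt rank at most $R$ between the register of $W_j$ and the rest. Then*

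$$\langle\phi|\rho|\phi\rangle\le\|\sigma\|+R\Gamma,\tag{3}$$

$$|\langle\phi|\rho-V^\dagger\sigma V|\phi\rangle|\le2\sqrt{R\Gamma}.\tag{4}$$

*Proof.* Let $B_j$ and $K_j$ be the rejection operator and rejected marginal of $W_j$. Put $\xi_j=B_jV_{j-1}\phi$. Telescoping gives

$$I-V^\dagger V=\sum_jV_{j-1}^\dagger B_j^2V_{j-1},\qquad \sum_j\|\xi_j\|^2=1-\|V\phi\|^2.$$

The vector $\xi_j$ has Schmidt rank at most $R$. Hence $|\xi_j\rangle\langle\xi_j|\preceq\|\xi_j\|^2P_j\otimes I$ for a projector $P_j$ of rank at most $R$ on the register. It follows that

$$\|\rho^{1/2}V_{j-1}^\dagger B_j\xi_j\|^2\le\|\xi_j\|^2\operatorname{tr}(P_jK_j)\le R\|K_j\|\,\|\xi_j\|^2.$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|\rho^{1/2}(I-V^\dagger V)\phi\|\le\sqrt{R\Gamma}\,\sqrt{1-\|V\phi\|^2}.\tag{5}$$

Also, $\|\rho^{1/2}V^\dagger V\phi\|\le\|\sigma\|^{1/2}\|V\phi\|$. Adding this to (5) and applying Cauchy–Schwarz gives (3).

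The numbers $\|\rho^{1/2}\phi\|$ and $\|\rho^{1/2}V^\dagger V\phi\|$ lie in $[0,1]$ and differ by at most $\sqrt{R\Gamma}$. Comparing their squares gives (4). ∎

Next we construct the estimators. The use of a uniformly random error direction to obtain operator-norm bounds follows [18].

**Lemma 2.** *Given a batch of $K\succeq0$ on $\mathbb C^d$ at rate $N$, each task below can be done in polynomial time with failure probability at most $Ce^{-L}$. Let $\delta\in(0,1]$.*

**(a)** *If $K\preceq\tau I$ and $N\tau\ge CdL^2/\delta^2$, compute a Hermitian $\widehat K$ with $\|\widehat K-K\|\le\delta\tau$.*

**(b)** *If $K\preceq\tau I$ and $N\tau\ge Cd^2L/\delta^2$, do the same while measuring each copy on arrival.*

**(c)** *If $\operatorname{tr}K\le1$ and $N\ge Cd^2L^2$, compute a unit vector $v$ such that, with $\lambda=\|K\|$,*

$$\langle v|K|v\rangle\ge\lambda-\frac{CL(1-\lambda)}{\sqrt N}-\frac{CL^2d}{N}.$$

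*Proof.* For $d=1$, counting the copies suffices. Assume $d\ge2$.

*A basic estimator.* Given $M\ge Cd^2L^2$ copies of a state $\omega$, apply Fact 2 and condition on the purification $a$. We also regard $a$ as a $d\times d$ matrix, so that $aa^\dagger=\omega$. Apply Fact 1 in dimension $d^2$, and let $\widehat a$ be a top eigenvector of $Y$. By the Davis–Kahan theorem, up to a global phase,

$$\widehat a=\cos\varphi\,(a+E),\qquad E=z\tan\varphi,\qquad \sin^2\varphi\le Cd^2L/M\le\tfrac12,$$

where $z$ is a unit vector orthogonal to $a$.

The law of $Y$ and the success event of Fact 1 are invariant under unitaries that fix $a$. On that event, $z$ is therefore uniform on the unit sphere of $a^\perp$. For fixed unit vectors $x,y\in\mathbb C^d$ and $u\in[0,1]$,

$$\Pr[\,|x^\dagger zy|^2>u\,]\le(1-u)^{d^2-2}\le e^{-ud^2/2}.$$

Let $P,Q$ be projectors of rank $k$ that depend only on $a$. The unit spheres of their ranges have $1/4$-nets of size at most $9^{2k}$. A union bound gives $\|PzQ\|\le C\sqrt{kL}/d$, except with probability $e^{-L}$. Consequently,

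$$\|PEQ\|\le CL\sqrt{k/M},\qquad \|E\|\le CL\sqrt{d/M}\le1.\tag{6}$$

*Parts (a) and (b).* Prepare a batch of $\tau I$ and shuffle it in. This gives $M\sim\mathrm{Poisson}(Np)$ copies of

$$\omega=(K+\tau I)/p\preceq 2I/d,\qquad p=\operatorname{tr}K+d\tau\in[d\tau,2d\tau].$$

Poisson concentration gives $|M/(Np)-1|\le\delta/8$. Suppose that $\|\widehat\omega-\omega\|\le\delta/(4d)$. Then $\widehat K=(M/N)\widehat\omega-\tau I$ satisfies

$$\|\widehat K-K\|\le\frac98\cdot2d\tau\cdot\frac{\delta}{4d}+\frac\delta8\cdot2\tau\le\delta\tau.$$

In (b), $M\ge Cd^3L/\delta^2$, so Fact 1 supplies such an $\widehat\omega$. In (a), $M\ge Cd^2L^2/\delta^2$, and we take the $d\times d$ matrix $\widehat\omega=\widehat a\widehat a^\dagger$. By (6),

$$\|\widehat\omega-\omega\|\le\sin^2\varphi\,\|\omega\|+2\|\omega\|^{1/2}\|E\|+\|E\|^2\le\frac{CL}{\sqrt M}\le\frac{\delta}{4d}.$$

*Part (c).* Shuffle in a batch of $I/d$. With the required probability, this gives $M\ge N/2$ copies of $\omega=(K+I/d)/(1+\operatorname{tr}K)$. Return a top left singular vector $v$ of $\widehat a$. Since

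$$\lambda-\langle v|K|v\rangle\le2\big(\|\omega\|-\langle v|\omega|v\rangle\big),$$

it suffices to bound the right side.

If $\lambda>0.9$, the top eigengap of $\omega$ is at least $0.4$. Moreover, $\|(a+E)(a+E)^\dagger-\omega\|\le3\|E\|$. Davis–Kahan bounds the right side by $C\|E\|^2\le CL^2d/N$.

Now let $\lambda\le0.9$ and $\mu=\|a\|$, the operator norm of the matrix $a$. Let $P,Q$ project onto its left and right singular vectors with singular value at least $\mu/2$. Their rank is at most $4/\mu^2$. Let $(v,w)$ be a top singular pair of $a+E$, and put

$$x=\|(I-P)v\|,\qquad y=\|(I-Q)w\|,\qquad g=\mu-|v^\dagger aw|.$$

From $|v^\dagger aw|\le\mu\sqrt{(1-x^2)(1-y^2)}+\mu xy/2$, we get $g\ge\mu(x+y)^2/8$. We also have

$$\mu-\|PEQ\|\le\|a+E\|\le\mu-g+\|PEQ\|+\|E\|(x+y).$$

Thus $g\le2\|PEQ\|+\|E\|\sqrt{8g/\mu}$, which implies $g\le4\|PEQ\|+8\|E\|^2/\mu$. By (6),

$$\|\omega\|-\langle v|\omega|v\rangle\le2\mu g\le CL/\sqrt N+CL^2d/N.$$

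Since $1-\lambda\ge0.1$, the claim follows. ∎

The last lemma shows that the probes learn the marginal even though they change it.

**Lemma 3.** *Let $0\preceq G\preceq U$, let $W$ be the probe of step 4, and put $G'=WGW$. Then $K\preceq\tau I$. If $\|\widehat K-K\|\le\tau/24$, the matrix $U'$ produced by step 6 satisfies*

$$G'\preceq U'\preceq G'+U/12.\tag{7}$$

*If in addition $U+\tau I\preceq\kappa(G+\tau I)$, then $U'+\tau I\preceq(1+\kappa/4)(G'+\tau I)$.*

*Proof.* Let $H=U+\tau I$, so that $B^2=\tau H^{-1}$. Then $K=BGB\preceq BHB=\tau I$. Since $WB^{-1}=(U/\tau)^{1/2}$,

$$G'=U^{1/2}(K/\tau)\,U^{1/2}.\tag{8}$$

Comparing (8) with step 6 proves (7).

The matrix $I-W$ commutes with $H$, and $0\preceq I-W\preceq\tau H^{-1}$. Hence

$$(I-W)G(I-W)\preceq(I-W)^2H\preceq\tau^2H^{-1}\preceq\tau I.$$

Therefore $G\preceq2WGW+2(I-W)G(I-W)\preceq2G'+2\tau I$. This gives $U\preceq\kappa(G+\tau I)\preceq3\kappa(G'+\tau I)$. Substituting into (7) finishes the proof. ∎

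*Proof of Theorem 1.* Each filter depends only on data from previously rejected copies. By Poisson splitting, conditional on those data, the survivors form a batch of the current state at rate $N$.

Every register has dimension at most $qs$. As long as earlier estimates have succeeded, Lemma 3 gives $G\preceq U$ and $K\preceq\tau I$, so Lemma 2(a) applies to the next probe. There are $nL$ probes and one final estimate. With probability at least $1-\beta$, all of them succeed and at most $2N$ copies are used. We work on this event.

Fix a site $k$. Initially Lemma 3 applies with $\kappa=2/\tau$. After $L$ probes, $\kappa\le4/3+2\cdot4^{-L}/\tau\le2$. The matrix $H=U+\tau I$ used in step 7 therefore satisfies

$$G\preceq H\preceq2(G+\tau I),$$

where $G$ is the marginal at that moment.

Let $\theta_k$ be the threshold in (2). Step 7 costs at most $\|BHB\|\le\theta_k$. If the register has dimension greater than $s$, the trace lost is

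$$\operatorname{tr}(B^2G)\ge\sum_{i\le s}\frac{\theta_k}{h_i}\Big(\frac{h_i}{2}-\tau\Big)\ge s\Big(\frac{\theta_k}2-\tau\Big).$$

Otherwise $\theta_k=0$, and the same lower bound holds trivially.

Let $\sigma=V\rho V^\dagger$ and $\lambda=\|\sigma\|$. The total trace lost is $1-\operatorname{tr}\sigma\le1-\lambda$. Each probe costs at most $\tau$, so

$$\Gamma\le nL\tau+\sum_k\theta_k\le n(L+2)\tau+\frac{2(1-\lambda)}s.$$

While site $k$ is processed, all filters so far have acted within the first $k$ sites. They cannot increase Schmidt rank across that cut. Thus (3) applies to every $\phi\in\mathrm{MPS}_r$ with $R=r$, and gives

$$(1-\alpha/4)(1-\lambda)\le\mathrm{opt}_r+\varepsilon/4.\tag{9}$$

The final register has dimension at most $s$. Because $\varepsilon\le\alpha$,

$$N\ge C_1L^2rs/\varepsilon\ge C_1L^2\max\{s^2/9,\ s/\varepsilon,\ \alpha^{-2}\}.$$

Lemma 2(c) therefore applies. Using $\|V^\dagger v\|\le1$,

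$$\mathrm{err}(\widehat\psi)\le1-\langle v|\sigma|v\rangle\le(1+\alpha/2)(1-\lambda)+\varepsilon/2.$$

Combining this with (9) and $(1+\alpha/2)/(1-\alpha/4)\le1+\alpha\le2$ proves the error bound.

The filters at each site compose to a map $\mathbb C^{s'}\otimes\mathbb C^q\to\mathbb C^{s''}$ with $s',s''\le s$. Their adjoints, together with $v$, form an MPS representation of $V^\dagger v$. The copy and time bounds follow from the value of $N$ and Lemma 2. ∎

### 5.2 Proof of Theorem 2

We merge registers along a binary tree, as in [5], and probe all registers of a level in parallel. The same noise may appear in many marginals, so their rejection probabilities cannot be added. We instead use copies rejected at exactly one register.

Set

$$\eta=\frac{\varepsilon^2}{48s^2L^4},\qquad b=\lceil9L/\eta\rceil,\qquad D=\max\{q,b^2\}.$$

For large $C_0$, each of $\log D$, $1+\log(1+2n/\eta)$ and $2+\log_2n$ is at most $L$.

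**The algorithm.** Initially each site is a register. A *level* reduces every register to dimension at most $b$. If more than one register remains, we merge adjacent pairs and begin another level. Register dimensions never exceed $D$.

A level consists of *phases*. At the start of a phase, let $A$ be the set of registers of dimension greater than $b$. If $A$ is empty, the level ends. Otherwise set $\tau=\eta/|A|$ and $U_t=I$ for $t\in A$. Perform $2L^2$ rounds of the following steps.

1. Pass a fresh batch of $\rho$, at rate $CD^2L/\tau$, through all filters chosen so far.
2. On each survivor, apply the probe $W_t=(U_t(U_t+\tau I)^{-1})^{1/2}$ at every $t\in A$. Append these probes to the list of filters.
3. For each $t$, apply Lemma 2(b), with $\delta=1/24$, to register $t$ of the copies rejected at $t$ and nowhere else. Update $U_t$ as in Algorithm 1.

At the end of the phase, consider each $t$ for which the $(b+1)$-st largest eigenvalue of $U_t$ is at most $\tau$. Append the filter that projects this register onto the top $b$ eigenvectors of $U_t$. Its dimension is now $b$.

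The measurement in a round is fixed in advance, so the copies can be processed one at a time.

**An invariant.** Assume that all estimates succeed. Let $G_t$ be the marginal on $t$ before a round. Let $\widetilde G_t\preceq G_t$ be the marginal after surviving all probes of that round other than $W_t$.

Step 3 sees a batch of $K_t=B_t\widetilde G_tB_t$, and the marginal after the round is $G_t'=W_t\widetilde G_tW_t$. Applying Lemma 3 to $\widetilde G_t$ shows inductively that

$$K_t\preceq\tau I,\qquad G_t'\preceq U_t'\preceq G_t'+U_t/2,\qquad \|U_t'\|\le2.$$

The events in step 3 are disjoint, so $\sum_t\operatorname{tr}K_t\le1$.

**Each phase halves $A$.** Let $H_t=U_t+\tau I$ and

$$\Phi=\sum_{t\in A}\log\det(I+U_t/\tau).$$

By concavity of $\log\det$,

$$\Phi'-\Phi\le\sum_t\operatorname{tr}\big(H_t^{-1}(U_t'-U_t)\big)\le\sum_t\operatorname{tr}(H_t^{-1}G_t')-\frac12\sum_t\operatorname{tr}(H_t^{-1}U_t).$$

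By (8), $\operatorname{tr}(H_t^{-1}G_t')=\operatorname{tr}(W_t^2K_t)/\tau\le\operatorname{tr}K_t/\tau$. For $0<x\le2/\tau$,

$$\frac{1+x}{x}\log(1+x)\le1+\log(1+x)\le L.$$

Applying this to the eigenvalues of $U_t/\tau$ gives $\sum_t\operatorname{tr}(H_t^{-1}U_t)\ge\Phi/L$. Hence

$$\Phi'\le\Big(1-\frac1{2L}\Big)\Phi+\frac1\tau.$$

Initially $\Phi\le|A|DL$. After $2L^2$ rounds,

$$\Phi\le|A|DLe^{-L}+2L/\tau\le3L|A|/\eta.$$

A register that is not reduced contributes more than $b\log2>6L/\eta$ to $\Phi$. Thus fewer than half of the registers remain in $A$.

**Accuracy and copies.** There are at most $L$ levels, each with at most $L$ phases. Order the filters within each round arbitrarily. Just before a filter acts on $t$, the marginal there is at most $U_t$. Every probe and every projection therefore costs at most $\tau$, and

$$\Gamma\le L^2(2L^2+1)\eta\le\frac{\varepsilon^2}{16s^2}.$$

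A vector in $\mathrm{MPS}_s$ has Schmidt rank at most $s^2$ between an interval and its complement. Earlier filters act entirely inside or entirely outside the current interval. With $\sigma=V\rho V^\dagger$, (4) gives

$$|\langle\phi|\rho-V^\dagger\sigma V|\phi\rangle|\le\varepsilon/2\qquad\text{for all }\phi\in\mathrm{MPS}_s.$$

Use one more batch to estimate $\sigma$ by Lemma 2(b), with $\tau=1$ and $\delta=\varepsilon/4$. Let $\widehat\sigma$ be the positive part of $\widehat K-(\varepsilon/4)I$. Weyl's inequality gives $\operatorname{tr}\widehat\sigma\le1$. Since $\widehat K\succeq-(\varepsilon/4)I$, we have $\|\widehat\sigma-\widehat K\|\le\varepsilon/4$, and hence $\|\widehat\sigma-\sigma\|\le\varepsilon/2$. The operator $\widehat\rho=V^\dagger\widehat\sigma V$ has the stated properties.

There are at most $2L^4$ rounds, each at rate at most $CD^2Ln/\eta$, and the last batch has rate $Cb^2L/\varepsilon^2$. This gives the copy bound. A union bound over the batch sizes and the at most $2nL^4+1$ estimates gives failure probability at most $\beta$. ∎

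### 5.3 Proof of Corollary 2

**(i)** Obtain $\widehat\rho$ from Theorem 2 with accuracy $\varepsilon'=\varepsilon/(r+2)$. Sweep over $\widehat\rho$ classically from left to right, applying $\mathrm{Shrink}_s(G)$ with the exact marginal $G$.

These marginals can be computed by contracting from the leaves of the tree to its root. Each subtree meets the rest of the network in at most two tree bonds and four bonds of the sweep. The contraction therefore takes polynomial time.

Step $k$ costs at most $\theta_k$ and loses trace at least $(s+1)\theta_k$. Let $V$ now denote the product of these filters, and let $(\lambda,v)$ be a top eigenpair of $V\widehat\rho V^\dagger$. By (3),

$$1-\mathrm{opt}_r-\varepsilon'\le\lambda+\frac r{s+1}(1-\lambda).$$

Form $\widehat\psi\in\mathrm{MPS}_s$ as in step 9 of Algorithm 1. Then $\langle\widehat\psi|\widehat\rho|\widehat\psi\rangle\ge\lambda$, so

$$\mathrm{err}(\widehat\psi)\le1-\lambda+\varepsilon'\le\frac{s+1}{s+1-r}(\mathrm{opt}_r+\varepsilon')+\varepsilon'.$$

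The ratio is at most $r+1$, which proves the claim.

**(ii)** Obtain $\widehat\rho=V^\dagger\widehat\sigma V$ with accuracy $\varepsilon$. With probability $\operatorname{tr}\widehat\sigma$, prepare the normalized state $\widehat\sigma$ and apply the adjoint filters in reverse order. In the remaining case, or after any rejection, output the maximally mixed state. This prepares

$$\widetilde\rho=\widehat\rho+(1-\operatorname{tr}\widehat\rho)\,I/q^n$$

in polynomial time, without further copies of $\rho$.

Run the given learner on $\widetilde\rho$. The identity term shifts all fidelities equally, so the output is $\varepsilon$-optimal for $\widehat\rho$. By Theorem 2, it is $3\varepsilon$-optimal for $\rho$. ∎

### 5.4 Proof of Proposition 1

Take $m$ consecutive blocks of $2j+1$ sites, each of dimension $d=qr^2$. Put an independent Haar-random pure state on each block and $|0\rangle$ on the remaining sites. The resulting vector $\psi$ lies in $\mathrm{MPS}_r$.

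Let $\Pi_N$ be the tensor product, over blocks, of the projectors onto the symmetric subspace of $N$ copies. With $d_N=\binom{N+d-1}{N}$, we have $\mathbb E|\psi\rangle\langle\psi|^{\otimes N}=\Pi_N/d_N^m$.

Let $\mathcal M$ be the learner's measurement, indexed by its output $\widehat\psi$. Since $\Pi_{N+k}\preceq\Pi_N\otimes I$,

$$\mathbb E|\langle\widehat\psi|\psi\rangle|^{2k}
=\frac{\int\operatorname{tr}\big[(\mathcal M(\mathrm d\widehat\psi)\otimes|\widehat\psi\rangle\langle\widehat\psi|^{\otimes k})\,\Pi_{N+k}\big]}{d_{N+k}^m}
\le\Big(\frac{d_N}{d_{N+k}}\Big)^m
\le\Big(1+\frac{d-1}{N+k}\Big)^{-km}.$$

The left side is at least $\frac23(1-\varepsilon)^k$. Taking $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$ gives

$$m\log\Big(1+\frac{d-1}{N+k}\Big)\le\varepsilon\log\frac32+\log\frac1{1-\varepsilon}\le2\varepsilon.$$

Thus $(d-1)/(N+k)\le e^{2\varepsilon/m}-1\le4\varepsilon/m$, and the claim follows. ∎
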